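# THE VALUE OF OPTIMAL SELECTION UNDER DYNAMIC ALLOCATION FOR NORMAL DESIGNS WITH KNOWN VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider statistical selection among $k\ge3$ independent normal designs with known variances and independent normal priors. For a fixed model and a large budget $T$, we prove that selecting the largest sample mean, or the largest posterior mean, lowers the best attainable integrated probability of correct selection by an amount of exact order $1/T$. This holds even when the sequential allocation policy is optimized for the mean-based selection. Making up the loss requires an additional budget of exact order $\sqrt T$. An example shows that unequal posterior variances alone do not force a loss under adaptive allocation.

## 1 INTRODUCTION

In ranking and selection, a budget of $T$ simulation replications is divided among $k$ designs, after which one design is declared to have the largest mean. Most procedures, including optimal computing budget allocation (Chen et al. 2000), declare the design with the largest estimated mean. This choice has long been questioned when the estimates have different variances (Gupta and Miescke 1986).

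Peng et al. (2013) optimized allocation and selection together, using the integrated probability of correct selection (IPCS) as the objective. Their main result, Proposition 3, concerns normal designs with known variances. It states that the largest posterior mean is the optimal selection when $k=2$ or the posterior variances are equal. It also states that, for $k>2$, this selection is suboptimal with positive probability if the posterior variances are unequal with positive probability. Their Proposition 1 shows that the optimal selection agrees asymptotically with the largest sample mean. Peng et al. (2016) and Peng et al. (2018) develop this framework further.

Two questions motivate our work. The first is how large the loss from mean-based selection is. The second is whether there must be any loss once the allocation is optimized. The allocation policy controls the posterior variances, so it might avoid the states in which the selections disagree. The example in Section 5 shows that such avoidance is possible without using equal allocation.

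Work on Bayesian best-arm identification describes the leading term of the error. Atsidakou et al. (2022) prove an $O(T^{-1/2})$ bound on $1-\mathrm{IPCS}$, and Huang et al. (2026) prove a lower bound of that order with an explicit constant. Komiyama et al. (2021) and Kato (2025) study the corresponding opportunity cost. These leading terms come from near ties between two designs, where mean-based selection is adequate. To our knowledge, neither question above has been answered.

We answer both for $k\ge3$ independent normal designs with known variances and independent normal priors. If $\mathcal D$ selects the largest sample mean or the largest posterior mean, and $\mathcal D^*$ is the optimal selection policy, then for all large $T$,
$$\frac cT\le \max_{\mathcal A}\mathrm{IPCS}(\mathcal A,\mathcal D^*)-\max_{\mathcal A}\mathrm{IPCS}(\mathcal A,\mathcal D)\le\frac CT .$$
The maxima are over all sequential allocation policies, and the positive constants depend on the model. No assumption is made on the posterior variances, and the designs may have identical priors and sampling variances. The main difficulty is the lower bound. We show that, near a three-way tie, every allocation policy must either waste replications or risk a final state in which $\mathcal D$ is suboptimal.

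Section 2 sets up the problem. Section 3 analyzes selection near a three-way tie, and Section 4 shows that good allocation policies reach such ties. Section 5 contains the main theorem, its consequences and the example. Section 6 concludes.

## 2 PROBLEM FORMULATION

Throughout, $k\ge3$. The means $\mu_i\sim N(\mu_i^{(0)},(\sigma_i^{(0)})^2)$ are independent, with $\sigma_i^{(0)}>0$. Given the means, all replications are independent, and those of design $i$ are $N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$ known. Write $\bar\sigma=\max_i\sigma_i$, $\underline\sigma=\min_i\sigma_i$ and $\nu_i=\sigma_i^2/(\sigma_i^{(0)})^2$. Let $[1]$ and $[2]$ be the best and second-best designs.

After $n_i$ replications, the posterior of $\mu_i$ is $N(m_i,s_i^2)$. The posterior variance and the sample mean $\bar x_i$ satisfy
$$s_i^2=\frac{\sigma_i^2}{\nu_i+n_i},\qquad \bar x_i=m_i+\frac{\nu_i(m_i-\mu_i^{(0)})}{n_i}.\tag{1}$$
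The state is $\mathcal E=(n_i,m_i)_{i=1}^k$, and its remaining budget is $b=T-\sum_in_i$.

From a given state, the *path* of design $i$ is the change in $m_i$ as a function of the number of further replications of that design. The paths are independent. Each is a standard Brownian motion evaluated at the decrease in $s_i^2$.

An allocation policy $\mathcal A$ assigns replications sequentially, and a selection policy chooses a design at step $T$. The IPCS is the probability, averaged over the prior, of choosing $[1]$. Define
$$R_T(\mathcal A,\mathcal D)\triangleq1-\mathrm{IPCS}(\mathcal A,\mathcal D),\qquad R_T(\mathcal D)\triangleq\min_{\mathcal A}R_T(\mathcal A,\mathcal D).$$
For a selection policy that is a function of the state, this is a finite-horizon Markov decision problem (Peng et al. 2018). The minimum is attained, and randomization does not lower it.

Let $P_i(\mathcal E)=\Pr(i=[1]\mid\mathcal E)$. The policies $\mathcal D^*$, $\mathcal D^{pm}$ and $\mathcal D^m$ maximize $P_i$, $m_i$ and $\bar x_i$, respectively. Ties are broken by index, and $\mathcal D^m$ ignores unsampled designs. Put $R_T^*=R_T(\mathcal D^*)$.

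We will use the bound
$$m_i=\max_jm_j\quad\Longrightarrow\quad P_i\ge\prod_{j\ne i}\Pr(\mu_j<\mu_i\mid\mathcal E)\ge2^{1-k}.\tag{2}$$
It follows from Chebyshev's association inequality, because each $\Pr(\mu_j<\mu_i\mid\mu_i,\mathcal E)$ is nonnegative and increasing in $\mu_i$.

Positive constants $c,C$ may change from line to line. They depend on the model and on any parameters already fixed, but not on $T$. Asymptotic estimates are asserted for sufficiently large $T$. The standard normal distribution function is $\Phi$, and $\phi_v$ is the $N(0,v)$ density.

## 3 OPTIMAL SELECTION POLICY NEAR A THREE-WAY TIE

Fix $\mathcal D\in\{\mathcal D^m,\mathcal D^{pm}\}$. Let $V^*(\mathcal E)$ and $V(\mathcal E)$ be the largest posterior IPCS attainable from $\mathcal E$ with $\mathcal D^*$ and with $\mathcal D$, and put $\Gamma=V^*-V\ge0$. Let $\mathcal A^\circ$ solve the Bellman equation for $\mathcal D$. Under $\mathcal A^\circ$, $V$ is a martingale and $V^*$ is a supermartingale. Hence, for every stopping time $\tau$,
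$$\Gamma(\mathcal E)\ge E[\Gamma(\mathcal E_\tau)\mid\mathcal E].\tag{3}$$

Call designs $1,2,3$ *contenders* and any other designs *outsiders*. Put $x_0=2+\max_l(\mu_l^{(0)}+\nu_l)$. For $K\ge1$, let $\mathcal C(K)$ consist of the states for which some $x\in[x_0,x_0+1]$ satisfies
$$n_i\ge \frac TK,\quad |m_i-x|\le \frac K{\sqrt T}\quad(i\le3),\qquad m_l\le\mu_l^{(0)}+1-\frac1K\quad(l>3).$$
For $0<\beta\le1$, let $\mathcal C(K,\beta)$ be the subset with $b\ge\beta T$. We use the scaled variables
$$y_i=\sqrt T\,m_i,\qquad q_i=\frac1{Ts_i^2}=\frac{\nu_i+n_i}{T\sigma_i^2}.$$

On $\mathcal C(K)$, the contenders' $q_i$ lie in a fixed compact subset of $(0,\infty)$. By (1), the posterior and sample means of outsiders are at most $x_0-1$, while $\bar x_i-m_i=O(1/T)$ for contenders. Thus $\mathcal D$ selects a contender $w$ with
$$y_w\ge\max_i y_i-o(1).\tag{4}$$

**Lemma 1** (i) If $m_i\le m_j$ and $s_i\le s_j$, with at least one strict inequality, then $P_i<P_j$.

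(ii) For every $K$ and $\theta>0$, there are $\omega\in(0,1/2]$ and $\kappa>0$ with the following property. On $\mathcal C(K)$, any contenders with $q_i\ge q_j+\theta$ and $|y_i-y_j|\le3\omega$ satisfy $P_j\ge P_i+\kappa$.

*Proof.* Suppose first that $m_i=m_j$. Put $Z=\mu_j-\mu_i$, $\lambda=s_j^2/(s_i^2+s_j^2)$ and $U=\mu_j-\lambda Z$. Under the posterior, $U$ and $Z$ are independent. If $G$ is the posterior distribution function of the largest other mean, then
$$P_j-P_i=\tfrac12E\big[G(U+\lambda|Z|)-G(U+(1-\lambda)|Z|)\big].\tag{5}$$
This is zero when $s_i=s_j$ and positive when $s_i<s_j$. Raising $m_j$ strictly increases $P_j-P_i$, which proves (i).

In (ii), $\lambda-1/2\ge c$. With probability at least $c$, we have $\sqrt T|U-m_i|\le1$ and $1\le\sqrt T|Z|\le2$. The two arguments of $G$ are then at least $c/\sqrt T$ apart. Between them, the third contender's posterior density is at least $c\sqrt T$, and each outsider's posterior distribution function is at least $1/2$. So (5) is at least $2\kappa$ for some $\kappa>0$. Changing $y_j$ by at most $3\omega$ changes the posterior by $O(\omega)$ in total variation. A small $\omega$ gives (ii). ∎

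*Remark.* Part (i) is known in substance; see Proposition 2 of Peng et al. (2013), Peng et al. (2016), and Eckman and Henderson (2022).

The next lemma bounds the loss from sampling a design that is unlikely to be the best.

**Lemma 2** For every $K$ and $\delta\in(0,1]$, there is $\gamma>0$ with the following property. Run $\mathcal A^\circ$ from $\mathcal E$. Let $i$ be a design, $\tau$ a stopping time, and $H$ an event determined at $\tau$. Let $W$ be the part of $H$ on which:

- design $i$ receives at least $\delta T$ replications after $\tau$;
- the selected design $a$ differs from $i$;
- in the final state, some $j\notin\{a,i\}$ satisfies $n_a,n_j\ge T/K$ and $y_j\ge\max_ly_l-K$.

Then
$$\Gamma(\mathcal E)\ge\gamma\Pr(W)-2E[\mathbf 1_HP_i(\mathcal E_\tau)].$$

*Proof.* We construct a competing policy. On $H$, draw $\tilde\mu_i$ independently from the posterior at $\tau$. Replace each later replication of $i$ by an artificial $N(\tilde\mu_i,\sigma_i^2)$ observation, which uses no budget. Let $\tilde\mu$ be $\mu$ with this coordinate replaced on $H$. The resulting history and $\tilde\mu$ have the same joint law as the original history and $\mu$. We first evaluate success against $\tilde\mu$.

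On $W$, give $\lceil\delta T\rceil$ of the saved replications to $j$. Switch the selection from $a$ to $j$ if the new $y_j$ exceeds the old $\max_ly_l$ by a constant $L$. In all other cases keep the selection of $\mathcal D$.

Since $s_a,s_j\le\bar\sigma\sqrt{K/T}$, we can choose $L$ so that $P_a\le2^{-k}$ at a switch. By (2), $P_j\ge2^{1-k}$ there. The increment of $y_j$ is centered normal with variance at least $c$, so a switch has conditional probability at least $c$. As $P_a$ is a martingale, the success probability is at least $V(\mathcal E)+\gamma\Pr(W)$.

A selection that is correct for $\tilde\mu$ is correct for $\mu$, unless $H$ occurs and $i$ is best in one of the two vectors. This exception has probability at most $2E[\mathbf 1_HP_i(\mathcal E_\tau)]$. Since no policy does better than $V^*(\mathcal E)$, the claim follows. ∎

When $\Gamma$ is small, we can therefore prescribe the paths of two contenders and limit the sampling of the third.

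**Lemma 3** Suppose that, along a sequence of budgets $T\to\infty$, the states $\mathcal E^T\in\mathcal C(K)$ satisfy $\Gamma(\mathcal E^T)\to0$. Fix $\delta,\rho\in(0,1]$ and continuous functions $g_1,g_2,g_3$ on $[0,1]$ that vanish at $0$. Under $\mathcal A^\circ$ from $\mathcal E^T$, the following hold together with probability bounded away from zero:

(a) After any number $u$ of further replications of a contender $i$, the change in $y_i$ is within $\rho$ of $g_i(u/T)$. All states lie in $\mathcal C(K')$, where $K'=2K+1+\max_i\|g_i\|_\infty$.

(b) Each outsider receives at most $\delta T$ further replications.

Moreover, given a contender $i$ and the other two functions, we can choose $g_i\le0$ so that the conclusion also includes:

(c) Design $i$ receives at most $\delta T$ further replications.

*Proof.* At $t=u/T$, the scaled path of contender $i$ is a Brownian motion evaluated at $1/q_i-1/(q_i+t/\sigma_i^2)$. The initial $q_i$ range over a compact set, and Wiener measure has full support. So the path stays within $\rho$ of $g_i$ with probability at least $c$. An outsider's path runs for Brownian time at most $(\sigma_l^{(0)})^2$, so it stays below $1/(2K)$ with probability at least $c$. By independence, the intersection $G$ of these events has probability at least $c$. It implies (a).

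Put $u_0=\lceil\delta T/3\rceil$. For an outsider $l$, let $\tau$ be the time of its $u_0$th further replication. Let $H$ be the event that this time occurs and $\mathcal E_\tau\in\mathcal C(K')$. On $H$, we have $m_1-m_l\ge1/2$ and $s_1,s_l=O(T^{-1/2})$, so $P_l\to0$ uniformly. Lemma 2, with parameters $2K'$ and $\delta/3$, gives
$$\Pr(G,\ l\text{ receives more than }\delta T)\to0.$$
This proves (b).

For (c), take $g_i(t)=-L\min(3t/\delta,1)$, with $L$ to be chosen. Let $F$ be the event that the scaled path of $i$ stays within $\rho/2$ of $g_i$ through replication $u_0$. Let $G'$ be the event that it subsequently stays within $\rho/2$ of its value at $u_0$, and that all other paths satisfy their conditions in $G$. Then $F\cap G'\subset G$, and $F$ and $G'$ are independent. Also $\Pr(G')\ge p>0$, where $p$ does not depend on $L$.

Put $K_1=2(K+1+\max_{j\ne i}\|g_j\|_\infty)$ and require $L\ge K_1+1$. Let $\tau$ be the time of the $u_0$th further replication of $i$. On $F\cap G'$, the other two contenders' scaled means stay within $K_1$ of each other. From $\tau$ onward, both exceed $y_i$ by at least $L-K_1$.

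Let $H$ be the event that $\tau$ occurs, $F$ holds, and this last inequality holds at $\tau$. On $H$,
$$P_i(\mathcal E_\tau)\le\epsilon(L)\triangleq\Phi\left(-\frac{L-K_1}{\bar\sigma\sqrt{2K}}\right).$$
By (4) and Lemma 2, with parameters $K_1$ and $\delta/3$,
$$\Pr(F\cap G',\ i\text{ receives more than }\delta T)\le\frac{\Gamma(\mathcal E^T)+2\epsilon(L)\Pr(F)}{\gamma}.$$
Here $\gamma$ does not depend on $L$. Fix $L$ so that $2\epsilon(L)/\gamma\le p/2$. Then $G$ and (c) hold with probability at least $p\Pr(F)/2-o(1)$, which is bounded away from zero. Imposing (b) removes only $o(1)$. ∎

Call a family of states *costly* if $\Gamma$ is bounded below on it by a positive constant for all large $T$. To prove that a family is costly, we suppose that it contains a sequence with $\Gamma\to0$. We then show that $\mathcal A^\circ$ reaches a known costly family with probability bounded away from zero, contradicting (3). By passing to a subsequence, we may treat any labels chosen from the initial state as fixed.

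A contender $i$ is *$\theta$-isolated* if
$$|q_i-q_j|\ge\theta+\frac b{T\underline\sigma^2}$$
for both other contenders $j$. One replication changes $q_i-q_j$ by at most $1/(T\underline\sigma^2)$. Hence isolation, and the signs of these differences, persist until step $T$.

**Lemma 4** For every $K,\beta$ and $\theta>0$, the states of $\mathcal C(K,\beta)$ satisfying either of the following conditions form a costly family:

(i) All three contenders are $\theta$-isolated.

(ii) One contender is $\theta$-isolated, and its scaled mean exceeds the other two by at least $1$.

*Proof.* Put $\Lambda=6(2K+3)/\beta$ and $K'=2K+1+\Lambda$. Take $\omega,\kappa$ from Lemma 1(ii) for $2K'$ and $\theta$. Consider a sequence in the family with $\Gamma\to0$.

Give the contenders fixed offsets $e_i=0,\omega,2\omega$ in increasing order of their initial $q_i$, breaking ties arbitrarily. Put $z_i=y_i-e_i$. In either case, some isolated contender $a$ initially maximizes $z_i$. For $j\ne a$, the difference $e_j-e_a$ has magnitude $\omega$ or $2\omega$, and it always has the sign of $q_j-q_a$. Define
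$$Z=\max_{j\le3,\ j\ne a}z_j-z_a .$$

We first show that subsequent states in $\mathcal C(K')$ with $|Z|\le\omega/4$ are costly. From such a state, with probability at least $c$, each contender's scaled path stays within $\omega/8$ of zero and each outsider's path stays below $1/(2K')$. The final state then lies in $\mathcal C(2K')$ and has $|Z|\le\omega/2$. Let $w$ be the selected contender.

- If $w\ne a$, then (4) gives $-o(1)\le y_w-y_a\le\omega/2+e_w-e_a$. Thus $e_w>e_a$, so $q_w\ge q_a+\theta$ and $|y_w-y_a|\le3\omega$.
- If $w=a$, let $j$ attain the maximum in $Z$. Then $o(1)\ge y_j-y_a\ge-\omega/2+e_j-e_a$. Thus $e_j<e_a$, so $q_a\ge q_j+\theta$ and $|y_a-y_j|\le3\omega$.

In both cases Lemma 1(ii) gives $\Gamma\ge\kappa$ in the final state. The claim follows from (3).

It remains to reach these states. Apply Lemma 3 with
$$g_a(t)=-\Lambda t,\qquad g_j(t)=\Lambda t\ \ (j\ne a),\qquad\rho=\omega/16,\qquad\delta=\beta/(2k).$$
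Initially $Z\le0$, and $z_j-z_a\ge-2K-1$ for both other contenders. On the event of that lemma, some contender receives at least $\beta T/6$ replications. Therefore the final value of $Z$ is at least $-2K-1+\Lambda\beta/6-2\rho>0$. One replication changes $Z$ by at most $2\rho+\Lambda/T\le\omega/4$. The first state with $Z\ge0$ thus has $|Z|\le\omega/4$, contradicting (3). ∎

**Proposition 1** For every $K$ and $\beta$, the family $\mathcal C(K,\beta)$ is costly.

*Proof.* Put $r=\beta/(8\bar\sigma^2)$, and choose $\delta,\beta'>0$ with
$$\delta\le\min\{\beta/(4k),\,r\underline\sigma^2\},\qquad2\beta'\le\min\{\beta/4,\,r\underline\sigma^2/4\}.$$
Let $\tau$ be the time at which $\lceil\beta'T\rceil$ replications remain. At least $3\beta T/4$ replications are made before $\tau$, and $b/(T\underline\sigma^2)\le r/4$ at $\tau$. We use Lemma 3 with $\rho=1$.

*Step 1: for any $\theta>0$, the states with a $\theta$-isolated contender are costly.* Take a sequence of such states with $\Gamma\to0$. Label the isolated contender $3$, and the others so that $q_1\le q_2$. Apply Lemma 3 with $g_3(t)=(2K+3)\min(t/\delta,1)$, with $g_2=0$, and with conclusion (c) for design $1$.

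If design $3$ receives at least $\delta T$ replications by $\tau$, it leads the other contenders by at least $1$ at $\tau$. This is case (ii) of Lemma 4.

Otherwise, each design other than $2$ receives at most $\delta T$ replications by $\tau$, so design $2$ receives at least $\beta T/2$. At $\tau$,
$$q_2-q_1\ge\frac\beta{2\bar\sigma^2}-r=3r.$$
All three contenders are then $\min(\theta,r)$-isolated, which is case (i). In both cases we reach the costly family of Lemma 4 with parameters $K'$, $\beta'$ and $\min(\theta,r)$, a contradiction.

*Step 2: general states.* Take a sequence in $\mathcal C(K,\beta)$ with $\Gamma\to0$, labeled so that $q_1$ is the smallest of the three. Apply Lemma 3 with $g_2=g_3=0$ and conclusion (c) for design $1$. Design $2$ or $3$ receives at least $\beta T/4$ replications by $\tau$. The range of $q_1,q_2,q_3$ is then at least $2r-r=r$.

Among three numbers with range at least $r$, one is at distance at least $r/2$ from both others. So some contender is $(r/4)$-isolated at $\tau$. Step 1, applied to $\mathcal C(K',\beta')$, gives a contradiction. ∎

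## 4 NEAR-OPTIMAL ALLOCATION POLICIES

To use Proposition 1, we need good allocation policies to sample three nearly tied designs extensively. This will follow from two auxiliary estimates. Let $f_i$ and $F_i$ be the prior density and distribution function of $\mu_i$, and put
$$w_{ij}=\int f_i(x)f_j(x)\prod_{l\ne i,j}F_l(x)\,dx,\qquad\alpha=\sqrt{\frac2\pi}\sum_{i<j}(\sigma_i+\sigma_j)w_{ij}.$$

For unit sampling variances and a common prior variance, $\alpha$ is the lower-bound constant of Huang et al. (2026), who also decompose the error according to the best pair. Our perturbation proportional to the standard deviations follows the two-design arguments of Kaufmann et al. (2016) and Adusumilli (2022).

**Lemma 5** Every allocation policy and every selection policy satisfy
$$R_T(\mathcal A,\mathcal D)\ge\frac\alpha{\sqrt T}-\frac CT+\frac12\Pr(\mathcal D\notin\{[1],[2]\}).$$

*Proof.* Let $\mathcal D_{ij}$ equal $\mathcal D$ when $\mathcal D\in\{i,j\}$, and a fair coin toss between $i$ and $j$ otherwise. Then
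$$R_T(\mathcal A,\mathcal D)-\tfrac12\Pr(\mathcal D\notin\{[1],[2]\})=\sum_{i<j}\Pr(\{[1],[2]\}=\{i,j\},\ \mathcal D_{ij}\ne[1]).$$

Write $(\mu_i,\mu_j)=(x+\sigma_iu,\,x-\sigma_ju)$, with Jacobian $\sigma_i+\sigma_j$. Fix $x$ and the other means. A replication of either $i$ or $j$ is then a known affine function of an $N(u,1)$ variable. The whole policy can therefore be simulated from $T$ independent $N(u,1)$ variables. By the Neyman–Pearson lemma, the probabilities that $\mathcal D_{ij}$ picks the worse of the pair at $u>0$ and at $-u$ sum to at least $2\Phi(-u\sqrt T)$.

If the other means are below $x-\bar\sigma u$, the pair is best at both points. Hence its term in the sum is at least
$$(\sigma_i+\sigma_j)\int_0^\infty2\Phi(-u\sqrt T)\int\min_\pm\{f_i(x\pm\sigma_iu)f_j(x\mp\sigma_ju)\}\prod_{l\ne i,j}F_l(x-\bar\sigma u)\,dx\,du.$$
The prior densities are bounded and have integrable derivatives, so the inner integral is at least $w_{ij}-Cu$. The result follows from
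$$\int_0^\infty2\Phi(-u\sqrt T)\,du=\sqrt{\frac2{\pi T}},\qquad\int_0^\infty2u\Phi(-u\sqrt T)\,du=\frac1{2T}.\qquad∎$$

For the upper estimate, we screen the designs and then concentrate on two, as in Komiyama et al. (2021) and Kato (2025). The screening thresholds are of the type used by Lai (1987) and Auer and Ortner (2010).

**Lemma 6** For $\mathcal D\in\{\mathcal D^m,\mathcal D^{pm}\}$, we have $R_T(\mathcal D)\le\alpha/\sqrt T+C/T$.

*Proof.* Fix a small $\varepsilon>0$. Let $J$ be the largest integer with $2^J\le\varepsilon T$, and put
$$h_r=8\bar\sigma\sqrt{(J-r+1)2^{-r}},\qquad r=-1,\dots,J.$$
In round $r=0,\dots,J$, bring each remaining design to $2^r$ replications. Keep the two largest sample means. If $r<J$, also keep those within $h_r$ of the largest. Stop when only a pair $S=\{i,j\}$ remains, each member having $N$ replications. Spend the rest of the budget so that their final counts are in the ratio $\sigma_i:\sigma_j$, up to rounding.

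Let $v_0$ and $v$ be the posterior variances of $\mu_i-\mu_j$ after screening and at step $T$. Dropped designs use at most $kN$ replications. For small $\varepsilon$, the allocation is feasible, both final counts are at least $cT$, and
$$v_0\ge\frac cN,\qquad\frac cT\le v\le\frac{(\sigma_i+\sigma_j)^2}T\Big(1+\frac{CN}T\Big),\qquad\frac v{v_0}\le\min\Big\{\frac{CN}T,\frac12\Big\}.\tag{6}$$

*Dropped designs.* The sample-mean errors $\xi_l(n)=\bar x_l(n)-\mu_l$ are independent of $\mu$. For $r<J$, let $B_r$ be the event that $|\xi_l(n)|>h_r/4$ for some $l$ and some $n\ge2^r$. Let $B_J$ be the whole space. Doob's exponential inequality for the reverse martingales $\xi_l(n)$ gives $\Pr(B_r)\le C4^{r-J}$.

Outside $B_r$, a design dropped in round $r$ is neither best nor selected by $\mathcal D^m$. Indeed, that round's leader has a larger true mean and a larger final sample mean.

Round $r\ge1$ occurs only if three sample means in the preceding round lie within $h_{r-1}$ of one another. Given all the $\xi_l$, this has probability at most $Ch_{r-1}^2$, since the prior densities are bounded. The same bound holds trivially for $r=0$. Thus the probability that a dropped design is best, or is selected by $\mathcal D^m$, is at most
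$$C\sum_{r=0}^J4^{r-J}h_{r-1}^2\le C/T.$$
By (2), $\Pr(\mathcal D^{pm}\notin S)\le2^{k-1}\Pr([1]\notin S)\le C/T$ as well.

*Ordering the pair by posterior means.* Let $m$ and $Y$ be the values of $m_i-m_j$ after screening and at step $T$. Given the screening data, $Y\sim N(m,v_0-v)$. We use the identity
$$\Phi(-|y|/\sqrt v)=\int_0^v\frac{\phi_{v-t}(y)}{\sqrt{2\pi t}}\,dt.$$
Both sides have Laplace transform $e^{-|y|\sqrt{2\lambda}}/(2\lambda)$ in $v$. The conditional probability of ordering the pair incorrectly is therefore
$$\int_0^v\frac{\phi_{v_0-t}(m)}{\sqrt{2\pi t}}\,dt\le\sqrt{\frac{2v}\pi}\,\frac{\phi_{v_0}(m)}{\sqrt{1-v/v_0}}\le\sqrt{\frac2{\pi T}}(\sigma_i+\sigma_j)\Big(1+\frac{CN}T\Big)\phi_{v_0}(m).\tag{7}$$

Let $E^{ij}$ denote expectation given $\mu_i-\mu_j=0$, and put $p_{ij}=\int f_if_j$. For any nonnegative function $X$ of the screening data that vanishes unless $S=\{i,j\}$, Bayes' formula gives $E[\phi_{v_0}(m)X]=p_{ij}E^{ij}[X]$. Under this conditional law, the pair is best with probability $w_{ij}/p_{ij}$.

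If $S=\{i,j\}$ and round $r\ge1$ occurs, a third sample mean was within $h_{r-1}$ of that of $i$ in the preceding round. Under the conditional law, and given the $\xi_l$, this has probability at most $Ch_{r-1}$. Again the bound is trivial for $r=0$. If the surviving pair is not best, then $B_r$ holds in some round that occurs. Consequently,
$$E^{ij}\Big[\Big(1+\frac{CN}T\Big)\mathbf 1\{S=\{i,j\}\}\Big]\le\frac{w_{ij}}{p_{ij}}+C\sum_{r=0}^J\Big(4^{r-J}+\frac{2^r}T\Big)h_{r-1}\le\frac{w_{ij}}{p_{ij}}+\frac C{\sqrt T}.$$
Taking expectations in (7) and summing over pairs proves the lemma for $\mathcal D^{pm}$.

*Ordering the pair by sample means.* The final posterior means satisfy $Ee^{|m_l|}\le Ee^{|\mu_l|}$. So they are all at most $\log T$ in absolute value, except with probability $O(1/T)$. By (1), the two orderings can then differ only if $|Y|\le\eta\triangleq C(\log T)/T$. In that case the additional conditional error probability is at most $C\eta\sqrt T$.

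By (6), $\Pr(|Y|\le\eta)\le C\eta E\sqrt N$. Also $E\sqrt N\le C\sum_r2^{r/2}h_{r-1}^2\le C\log T$. The additional error is thus $O(T^{-1}+T^{-3/2}\log^3T)=O(1/T)$. ∎

**Proposition 2** For every $C_0$, there are $K,\beta,c>0$ such that any policy with $R_T(\mathcal A,\mathcal D)\le\alpha/\sqrt T+C_0/T$ satisfies
$$\Pr\big(\mathcal E_{T-\lceil\beta T\rceil}\in\mathcal C(K,\beta)\big)\ge c/T.$$

*Proof.* By Lemma 5,
$$\Pr(\mathcal D\notin\{[1],[2]\})\le C/T.\tag{8}$$
Let $\Theta_T$ be the set of mean vectors whose contender coordinates lie in $[x_0,x_0+1]$ and within $T^{-1/2}$ of one another, and whose outsider coordinates are at most $x_0-1$. Its prior probability has exact order $1/T$.

Fix a positive integer $L$, a contender $i$ and a design $d$. Let $B$ be the event that the final count $n_i$ is below $T/L^2$ and $\mathcal D=d$. For $t=1,\dots,L$, define a shift $v^t$ of the mean vector as follows.

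- If $d=i$ or $d$ is an outsider, lower $\mu_i$ by $3t/\sqrt T$.
- Otherwise, raise $\mu_i$ by $3t/\sqrt T$ and lower $\mu_d$ by $3/\sqrt T$.

The sets $\Theta_T+v^t$ are disjoint. On each of them, $d$ is outside the best two designs.

Let $Q_\mu$ be the law of the complete sampling history given $\mu$. The normal likelihood gives
$$\Big(\frac{dQ_\mu}{dQ_{\mu+v}}\Big)^2=\frac{dQ_{\mu-v}}{dQ_{\mu+v}}\exp\Big(\sum_j\frac{n_jv_j^2}{\sigma_j^2}\Big).$$
For $v=v^t$, the exponent is at most $18/\underline\sigma^2$ on $B$. The Cauchy–Schwarz inequality therefore gives $Q_\mu(B)^2\le CQ_{\mu+v^t}(B)$.

For fixed $L$ and large $T$, the joint prior density satisfies $f(\mu+v^t)\ge f(\mu)/2$ on $\Theta_T$. Summing over the shifts and using (8), we obtain
$$\frac CT\ge cL\int_{\Theta_T}Q_\mu(B)^2f(\mu)\,d\mu\ge cL\,\frac{\Pr(\mu\in\Theta_T,\,B)^2}{\Pr(\mu\in\Theta_T)}.$$
These constants do not depend on $L$. A union bound over $i$ and $d$ yields
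$$\Pr\Big(\mu\in\Theta_T,\ \min_{i\le3}n_i<T/L^2\Big)\le\frac C{T\sqrt L}.\tag{9}$$

Let $F$ be the event that the contenders' true means satisfy their conditions in $\Theta_T$, and that each outsider's entire path from the prior stays below $1/2$. By independence, $\Pr(F)\ge c/T$. Posterior means converge to true means along the entire paths, so $F$ implies $\mu\in\Theta_T$ almost surely. By (9), we can fix $L$ so that, given $F$, all three final counts are at least $T/L^2$ with probability at least $2/3$.

Put $\beta=1/(4L^2)$. On this last event, all three counts are at least $\beta T$ at step $T-\lceil\beta T\rceil$. By (1) and Doob's inequality, we can also choose $K\ge1/\beta$ so that, given $F$, the following has probability at least $2/3$: at every sample size of at least $\beta T$, each contender's posterior mean is within $K/\sqrt T$ of $\mu_1$.

Both events hold with conditional probability at least $1/3$. The state at step $T-\lceil\beta T\rceil$ then belongs to $\mathcal C(K,\beta)$, with $x=\mu_1$. ∎

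## 5 VALUE OF THE OPTIMAL SELECTION POLICY

**Theorem 1** Consider the model of Section 2, with $k\ge3$, known sampling variances and independent normal priors. There are $c,C,T_0>0$, depending only on the model, such that for $\mathcal D\in\{\mathcal D^m,\mathcal D^{pm}\}$ and all $T\ge T_0$,
$$\frac cT\le R_T(\mathcal D)-R_T^*\le\frac CT.$$

*Proof.* Lemmas 5 and 6 give the upper bound. They also allow us to apply Proposition 2 to $(\mathcal A^\circ,\mathcal D)$. By (3) and Propositions 1 and 2,
$$R_T(\mathcal D)-R_T^*=\Gamma(\mathcal E_0)\ge E[\Gamma(\mathcal E_{T-\lceil\beta T\rceil})]\ge c/T.\qquad∎$$

The first corollary strengthens the suboptimality statement in Proposition 3 of Peng et al. (2013) for optimal allocation and large budgets. It removes the hypothesis on the posterior variances and gives the exact order of the loss.

**Corollary 1** Under the assumptions of Theorem 1, for all large $T$, every optimal allocation policy $\mathcal A^*$ satisfies
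$$\frac cT\le\mathrm{IPCS}(\mathcal A^*,\mathcal D^*)-\mathrm{IPCS}(\mathcal A^*,\mathcal D^{pm})\le\frac CT.$$
In particular, $\mathcal D^{pm}$ fails to maximize the posterior IPCS with probability at least $c/T$.

*Proof.* The lower bound follows from Theorem 1, and it implies the last assertion. For the upper bound, suppose that $i=\mathcal D^{pm}$ differs from $j=\mathcal D^*$. With all probabilities conditional on $\mathcal E_T$,
$$P_j-P_i\le\Pr(\mu_j>\mu_i)-\Pr(\mu_i>\mu_j)+\Pr(\mu_i>\mu_j,\ i\ne[1])\le\Pr(j\notin\{[1],[2]\}).$$
The expected loss is thus at most $\Pr(\mathcal D^*\notin\{[1],[2]\})$. This is $O(1/T)$ by Lemmas 5 and 6. ∎

The loss can also be expressed in replications.

**Corollary 2** Under the assumptions of Theorem 1, let $\mathcal D\in\{\mathcal D^m,\mathcal D^{pm}\}$. Let $\ell(T)$ be the smallest integer $\ell\ge0$ with $R_{T+\ell}(\mathcal D)\le R_T^*$. For all large $T$,
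$$c\sqrt T\le\ell(T)\le C\sqrt T.$$

*Proof.* The upper bound follows from Lemmas 5 and 6, because $\alpha>0$.

For the lower bound, take $\ell\le\sqrt T$ and put $\lambda=(T-k)/(T+\ell)$. Interpolate each design's partial sums by independent Brownian bridges. This requires no knowledge of $\mu_i$ and gives a Brownian motion $X_i$ with drift $\mu_i$ and variance rate $\sigma_i^2$. Given $\mu$, the variables
$$\frac{X_i(\lambda n)-X_i(\lambda(n-1))}{\sqrt\lambda}$$
are independent $N(\sqrt\lambda\mu_i,\sigma_i^2)$. Generating $T+\ell$ of them adaptively uses at most $\lambda(T+\ell)+k=T$ real replications.

Run the optimal policy for budget $T+\ell$ on these variables. The vectors $\mu$ and $\sqrt\lambda\mu$ have the same best design. Completing the square shows that the density of $\sqrt\lambda\mu$, divided by the prior density, is at most
$$\prod_{i=1}^k\lambda^{-1/2}\exp\left(\frac{(\mu_i^{(0)})^2(1-\sqrt\lambda)}{2(\sigma_i^{(0)})^2(1+\sqrt\lambda)}\right)\le1+\frac{C(\ell+k)}T.$$
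Since $R^*_{T+\ell}=O(T^{-1/2})$, it follows that
$$R_T^*\le R^*_{T+\ell}+C(\ell+k)T^{-3/2}.$$
Theorem 1 gives $R_{T+\ell}(\mathcal D)\ge R^*_{T+\ell}+c/T$. Hence $R_{T+\ell}(\mathcal D)>R_T^*$ whenever $\ell$ is at most a sufficiently small multiple of $\sqrt T$. ∎

The following example shows why Theorem 1 cannot be deduced from unequal posterior variances alone.

**Example.** Let $k=3$ and $T=15$, with $N(0,1)$ priors and unit sampling variances. Give design $2$ four replications and design $3$ one. If $m_2-m_3\le1$, finish with counts $(5,5,5)$. Otherwise, give design $1$ seven replications. Then finish with $(7,7,1)$ if $m_1\ge m_2$, and with $(7,4,4)$ if $m_1<m_2$.

- At $(5,5,5)$, all posterior variances are equal.
- At $(7,7,1)$, we have $m_1-m_3>1$ and $s_1^2+s_3^2<1$. Thus $P_3\le\Phi(-1)<1/3$, and neither $\mathcal D^*$ nor $\mathcal D^{pm}$ selects design $3$.
- At $(7,4,4)$, we have $m_1<m_2$ and $s_1<s_2$. By Lemma 1(i), neither policy selects design $1$.

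In each case the remaining candidates have equal posterior variances. Lemma 1(i) then gives $\mathcal D^*=\mathcal D^{pm}$ almost surely, although the posterior variances are unequal with positive probability.

*Remark.* The second assertion of Proposition 3(ii) in Peng et al. (2013) therefore does not hold for arbitrary adaptive allocation policies. By Theorem 1, for large $T$, any allocation policy that avoids disagreement in this way is itself suboptimal by at least $c/T$.

## 6 CONCLUSION

For a fixed model with at least three independent normal designs, known variances and independent normal priors, optimizing the allocation cannot replace optimal selection at large budgets. Mean-based selection loses an IPCS of exact order $1/T$, which is equivalent to order $\sqrt T$ replications. Our argument gives no explicit lower constant and does not show that $T(R_T(\mathcal D)-R_T^*)$ converges. The normal-Gamma model with unknown variances is not treated here.
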